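# Differential Privacy Can Simulate Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In private Source-Target Clustering (Schnapp & Sabato, 2025), a private source dataset enters the objective through a minimum over its records rather than a sum. One record can then determine the answer, so guarantees must be data-dependent. The known guarantees deteriorate polynomially with the number of target points. We study the problem for arbitrary functions of the source, using a random subsample as the benchmark. For any $K$ bounded functions of a dataset over a domain of size $N$, we give a pure $\varepsilon$-differentially private algorithm that outputs a sanitized dataset. Each function has the same expectation, up to $\alpha$, on a random $p$-fraction of the sanitized dataset and on a random $p$-fraction of the real one, where

$$p=\frac{\varepsilon\alpha^2}{\log N\cdot \operatorname{polylog}(K/(\varepsilon\alpha))}.$$

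No assumption is made on the functions or on the data. The rate does not depend on the dataset size, and it is optimal up to the polylogarithmic factor. Earlier general methods require $p$ to be polynomially small in either $K$ or the dataset size, even under approximate privacy. The main tool is a mechanism for non-linear vector-valued functions whose error depends only on the Gaussian width of the function near the input. The algorithms are not computationally efficient.

## 1 Introduction

A central fact about *Differential Privacy* (DP) (Dwork et al., 2006) is that the cost of answering many queries can be logarithmic in their number (Blum et al., 2013; Hardt & Rothblum, 2010). This is well understood for linear queries, which are sums over records. Many uses of a dataset, however, are far from linear.

*Source-Target Clustering* (STC) (de Mathelin et al., 2022) is an example. One selects $k$ centers for a target set $\mathcal T$ of $n$ points, and the points of a source set $\mathcal S$ serve as additional centers at no charge. Schnapp & Sabato (2025) introduced the version in which $\mathcal S$ is private. They showed that no private algorithm can match the non-private optimum, since an isolated source point may be decisive. They then obtained a data-dependent guarantee, in which each target point relies on its $t$ nearest source points instead of the nearest one. In $\mathbb R^d$, this guarantee is informative when $t\gtrsim\sqrt{nd}$ under approximate DP, and when $t\gtrsim nd$ under pure DP.

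Relying on $t$ neighbors is essentially the same as keeping a random $1/t$ fraction of the source. Unlike nearest neighbors, this description makes sense for every objective. It leads to a general question:

> Can a private release be as informative as a non-private random subsample, simultaneously for a large family of arbitrary analyses?

A subsample is not itself an acceptable release, because it exposes every record that it keeps. We show that the answer is nevertheless positive, at an inverse polylogarithmic sampling rate.

**Applications.** The result applies whenever a private source is used to compute many quantities about a public target.

**Service locations.** In private STC, the number of neighbors $t$ can be polylogarithmic in $n$, under pure DP.

**Influence in a social network.** For any monotone spreading process started by a private set of promoters, one can release an estimate of the arrival time at every target individual. The process need not be submodular.

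**Domain adaptation.** One can release the average prediction, at every target point, of an arbitrary non-private learner trained on an inverse polylogarithmic fraction of the source. Models trained on different subsamples need not agree with each other.

**Summary of contributions.** Section 3 defines the problem, and Section 4 gives lower bounds (Observation 4.1). Section 5 presents a pure DP algorithm with a data-dependent guarantee for any bounded vector-valued function (Theorem 5.2). We show that averages over subsamples satisfy its condition at every dataset, which gives a dimension-free Euclidean bound (Theorem 5.6). From this we derive the main result, which is accuracy on all $K$ functions at once (Theorem 5.8). Section 6 gives the applications. In particular, $K$ arbitrary bounded statistics of $t$ samples each can be estimated privately from $t\log N\cdot\operatorname{polylog}K$ samples (Corollary 6.3).

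## 2 Related work

For $K$ linear queries on $m$ records, the pure DP error $O(\sqrt{\log N\log K/(\varepsilon m)})$ was established by Fitzsimons (2026), and Zou (2026) gave a polynomial-time algorithm with the square-root rate. The matching lower bound is due to Hardt (2011), and Nikolov (2023) settled the Euclidean case. Ghazi et al. (2025) answered linear queries with a small relative error and a polylogarithmic additive error under approximate DP. Beyond linear queries, Ullman (2015) handled minimizers of sums of convex losses. Dwork et al. (2010) handled general low-sensitivity queries, with an error that grows polynomially in the dataset size.

The standard tool for arbitrary statistics is sample-and-aggregate (Nissim et al., 2007), which splits the data into batches. It underlies private knowledge transfer (Papernot et al., 2017), where the cost of composition can be reduced when the batches usually agree (Bassily et al., 2018). Stronger guarantees are known for individual monotone statistics, black-box statistics and U-statistics (Fang et al., 2022; Chaudhuri et al., 2024; Steinke & Steinke, 2025; Brown et al., 2026). See also Afzali et al. (2026) on high-dimensional functions. Blanc (2023) studied queries to subsamples, with generalization rather than DP as the goal.

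The closest result is by Feldman & Steinke (2017), who apply private multiplicative weights to whole batches in order to answer many arbitrary estimators. The table lists sample sizes that suffice for $K$ statistics of $t$ i.i.d. records each. Accuracy, confidence and $\varepsilon$ are constant, and the dependence on $\delta$ is omitted.

| Method | Privacy | Samples |
|---|---|---|
| Sample-and-aggregate with composition | pure | $\tilde O(tK)$ |
| Sample-and-aggregate with composition | approximate | $\tilde O(t\sqrt K)$ |
| Fitzsimons (2026), applied to batches | pure | $O(t^2\log N\log K)$ |
| Feldman & Steinke (2017) | approximate | $O(t^{3/2}\sqrt{\log N}\log K)$ |
| **This work** | pure | $t\log N\cdot\operatorname{polylog}K$ |

We know of no earlier bound that is both linear in $t$ and polylogarithmic in $K$ and $N$. The method of Feldman & Steinke also supports adaptively chosen queries, which ours does not.

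Our algorithms draw on several existing ideas.

- We use the convex envelope of the inverse sensitivity function (Asi & Duchi, 2020).
- Each round is an exponential mechanism (McSherry & Talwar, 2007). It has the form of a distance-penalized likelihood envelope, as in Borgs et al. (2018) and Fitzsimons (2026). The latter also controls nearby datasets by sampling the records in which they differ.
- Gaussian width governs the projection mechanism for linear queries (Nikolov et al., 2013).
- Geometrically increasing regularization is used in private convex optimization (Feldman et al., 2020; Asi et al., 2021), and our sequence of observations resembles stochastic localization (Eldan, 2013).
- The passage from Euclidean to maximum error is in the spirit of boosting for queries (Dwork et al., 2010).

## 3 Setting and notation

Let $\mathcal X$ be a domain of size $N\ge2$. A dataset is a finite multiset over $\mathcal X$, identified with its histogram in $\mathbb Z_{\ge0}^N$. Thus $\|\mathcal S-\mathcal S'\|_1$ is the number of additions and removals that separate two datasets. Fix an arbitrary public bound $m\ge2$, and let $\mathcal D$ be the finite set of datasets with at most $m$ records. Our accuracy guarantees are for inputs in $\mathcal D$, and privacy holds for all inputs. We write $\|\cdot\|$ for the Euclidean norm and $B^D$ for the unit ball of $\mathbb R^D$, where $D\ge2$.

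**Definition 3.1** (Dwork et al., 2006). *An algorithm $\mathcal A$ is $\varepsilon$-DP if $\Pr[\mathcal A(\mathcal S)\in O]\le e^\varepsilon\Pr[\mathcal A(\mathcal S')\in O]$ for every measurable set $O$ whenever $\|\mathcal S-\mathcal S'\|_1=1$.*

We use three standard properties. Post-processing preserves privacy. Privacy parameters add under adaptive composition. For datasets at distance $r$, the factor $e^\varepsilon$ becomes $e^{r\varepsilon}$ (group privacy).

For $p\in(0,1]$, let $\mathcal S_p$ be the random dataset that keeps each record of $\mathcal S$ independently with probability $p$. A *test* is any function $f:\mathcal D\to[0,1]$. Randomized tests are covered by averaging over their randomness.

**Definition 3.2.** *Given public tests $f=(f_1,\dots,f_K)$, let $\bar f(\mathcal S):=\mathbb E f(\mathcal S_p)\in[0,1]^K$, and*

$$\mathbf{Diff}_p(\mathcal S,\mathcal S'):=\|\bar f(\mathcal S)-\bar f(\mathcal S')\|_\infty .$$

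The goal is to privately compute a dataset $\mathcal S'$ with $\mathbf{Diff}_p(\mathcal S,\mathcal S')\le\alpha$, for the largest possible $p$.

## 4 Lower bounds

The known packing bounds for linear queries (Hardt, 2011; Nikolov, 2023) carry over to this setting.

**Observation 4.1.** *There are universal constants $C_0,c_0>0$ such that the following holds. Suppose that $p\ln N\ln K\le\varepsilon\le1$, that $m\ge2/p$, and that $N,K\ge C_0/p^2$.*

*(a) There is a map $\phi:\mathcal D\to B^N$ such that every $\varepsilon$-DP estimate of $\mathbb E\phi(\mathcal S_p)$ has Euclidean error at least $c_0\sqrt{p\ln N/\varepsilon}$, with probability at least $1/2$, on some $\mathcal S\in\mathcal D$.*

*(b) There are $K$ tests such that every $\varepsilon$-DP estimate of $\bar f(\mathcal S)$ has maximum error at least $c_0\sqrt{p\ln N\ln K/\varepsilon}$, with probability at least $1/2$, on some $\mathcal S\in\mathcal D$.*

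Appendix A contains the proof. In this regime, accuracy $\alpha$ on all tests therefore requires $p=O(\varepsilon\alpha^2/(\ln N\ln K))$. The hard instances are plain averages over about $1/p$ records. The next section shows that arbitrary tests on arbitrarily large datasets are harder by at most a factor polylogarithmic in $K$.

## 5 Algorithms

A subsample can carry about $pm\log N$ bits. A mechanism that searches among all possible answer vectors pays for this entire description length, which explains the extra powers of $t$ in Section 2. However, if two datasets are at distance $r$, their subsamples can be coupled to differ in only about $pr$ records. The possible answers *near the input* are therefore much simpler than the possible answers overall.

The difficulty is that the neighborhood of the input is itself private. Section 5.1 gives a mechanism that pays only for this local complexity. Section 5.2 applies it to subsamples, and Section 5.3 proves the main theorem.

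### 5.1 A Localized Pure Differentially Private Algorithm

Let $F:\mathcal D\to B^D$ be any public function, and let $g\sim\mathcal N(0,I_D)$.

**Definition 5.1.** *For $\gamma>0$, the function $F$ is $\gamma$-local at $\mathcal S\in\mathcal D$ if*

$$\|F(\mathcal S')-F(\mathcal S)\|\le\gamma\|\mathcal S'-\mathcal S\|_1\quad\text{for all }\mathcal S'\in\mathcal D, \tag{1}$$

$$\mathbb E\max_{\mathcal S'\in\mathcal D}\big(\langle g,F(\mathcal S')\rangle-\mu\|\mathcal S'-\mathcal S\|_1\big)\le\mu+\frac{\gamma}{2\mu}\quad\text{for all }\mu>0. \tag{2}$$

Condition (2) implies that the values of $F$ within distance $r$ of $\mathcal S$ have Gaussian width at most $\sqrt{2\gamma(r+1)}$. Both conditions remain true when $\gamma$ is increased.

Let $\mathcal C$ be the convex hull of $F(\mathcal D)$, which is a public polytope. For $v\in\mathcal C$, define

$$c_{\mathcal S}(v):=\min\Big\{\mathbb E_{\mathcal S'\sim\nu}\|\mathcal S'-\mathcal S\|_1\ :\ \nu\text{ is a distribution on }\mathcal D,\ \ \mathbb E_{\mathcal S'\sim\nu}F(\mathcal S')=v\Big\}.$$

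As the value of a linear program, $c_{\mathcal S}$ is convex and piecewise linear on $\mathcal C$. It is non-negative, and it changes pointwise by at most $1$ when a record is added to or removed from $\mathcal S$. For $\mathcal S\in\mathcal D$, we have $c_{\mathcal S}(F(\mathcal S))=0$ and $c_{\mathcal S}\le2m$.

Our first algorithm, Localized Noisy Projection (LNP), publishes vectors $y_1,\dots,y_L$ with increasing precisions $\tau_1,\dots,\tau_L$. It maintains the objective

$$U_\ell(v):=\eta\,c_{\mathcal S}(v)+\sum_{i=0}^{\ell}\frac{\tau_i}{2}\|v-y_i\|^2,\qquad v\in\mathcal C .$$

Initially, the private term holds the minimizer at $F(\mathcal S)$. At the end, the public vectors suffice to locate the minimizer. We will show that it moves very little in between.

---

**Algorithm 1** Localized Noisy Projection (LNP)

**input** Private dataset $\mathcal S$, public function $F:\mathcal D\to B^D$, parameters $\gamma>0$ and $\varepsilon\in(0,1]$.

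1. $L\leftarrow\lceil\log_4\min\{m,D\}\rceil$, $\ \eta\leftarrow\varepsilon/(2L)$, $\ y_0\leftarrow0$, and $\tau_\ell\leftarrow4^\ell\eta/(2\gamma)$ for $0\le\ell\le L$.
2. **for** $\ell=1,\dots,L$ **do** draw $y_\ell\in\mathbb R^D$ with density proportional to $e^{-H_\ell(y)}$, where
$$H_\ell(y):=\min_{v\in\mathcal C}\Big(U_{\ell-1}(v)+\frac{\tau_\ell}{2}\|v-y\|^2\Big).$$
3. **if** $D\le m$ **then** $\hat v\leftarrow y_L$ **else** $\hat v\leftarrow\operatorname{argmin}_{v\in\mathcal C}\sum_{i=0}^L\tau_i\|v-y_i\|^2$.
4. **return** $\hat v$.

---

**Theorem 5.2.** *Alg. 1 is $\varepsilon$-DP for every $F$ and $\gamma$. If $F$ is $\gamma$-local at the input $\mathcal S\in\mathcal D$, then*

$$\mathbb E\|\hat v-F(\mathcal S)\|^2\le 204\,L^3\gamma/\varepsilon .$$

The proof of accuracy rests on three lemmas. Fix an input $\mathcal S$ at which $F$ is $\gamma$-local, and write $c=c_{\mathcal S}$. Let $v_\ell$ be the minimizer of $U_\ell$ on $\mathcal C$, and let $G_\ell:=U_\ell-U_\ell(v_\ell)$. By strong convexity,

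$$G_\ell(v)\ge\frac{\tau_\ell}{2}\|v-v_\ell\|^2\qquad\text{for all }v\in\mathcal C. \tag{3}$$

**Lemma 5.3.** *We have $v_0=F(\mathcal S)$, and $G_0(v)\ge\eta\,c(v)/2$ for all $v\in\mathcal C$.*

*Proof.* Averaging (1) over the distribution that attains $c(v)$ gives $\|v-F(\mathcal S)\|\le\gamma c(v)$. The function $\|v\|^2/2$ is $1$-Lipschitz on $B^D$. Hence

$$U_0(v)-U_0(F(\mathcal S))\ge\eta\,c(v)-\tau_0\|v-F(\mathcal S)\|\ge(\eta-\tau_0\gamma)\,c(v)=\eta\,c(v)/2 .$$

Both claims follow. $\square$

To describe round $\ell\ge1$, define

$$z_\ell:=\sqrt{\tau_\ell}\,(y_\ell-v_{\ell-1}),\qquad X_\ell(v):=\sqrt{\tau_\ell}\,\langle z_\ell,v-v_{\ell-1}\rangle-\frac{\tau_\ell}{2}\|v-v_{\ell-1}\|^2,$$

$$W_\ell:=\max_{v\in\mathcal C}\big(X_\ell(v)-G_{\ell-1}(v)\big).$$

Taking $v=v_{\ell-1}$ shows that $W_\ell\ge0$. Since $\mathcal C\subseteq B^D$, we also have $W_\ell\le2\sqrt{\tau_\ell}\|z_\ell\|$. The identity $\frac{\tau_\ell}{2}\|v-y_\ell\|^2=\frac12\|z_\ell\|^2-X_\ell(v)$ gives

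$$H_\ell(y_\ell)=U_{\ell-1}(v_{\ell-1})+\tfrac12\|z_\ell\|^2-W_\ell,\qquad G_\ell(v)=G_{\ell-1}(v)-\big(X_\ell(v)-W_\ell\big). \tag{4}$$

By the first identity, the conditional law of $z_\ell$ is a standard Gaussian reweighted by $e^{W_\ell}$. This law may be far from Gaussian. The key point is that the term $W_\ell$ in the second identity pays for the difference. For $\mu>0$, let

$$A_\ell(\mu):=\max_{v\in\mathcal C}\big(X_\ell(v)-\mu\,c(v)\big)-W_\ell ,$$

so that

$$X_\ell(v)-W_\ell\le A_\ell(\mu)+\mu\,c(v)\qquad\text{for all }v\in\mathcal C. \tag{5}$$

We use the transportation inequality of Talagrand (1996): for any distribution $P$ on $\mathbb R^D$, there is a coupling of $z\sim P$ and $g\sim\mathcal N(0,I_D)$ with $\frac12\mathbb E\|z-g\|^2\le\mathrm{KL}(P\,\|\,\mathcal N(0,I_D))$. The resulting bound is closely related to the Wills functional inequality of Vitale (1996).

**Lemma 5.4.** *For every $1\le\ell\le L$ and $\mu>0$, we have $\mathbb EA_\ell(\mu)\le\mu+\gamma\tau_\ell/(2\mu)$.*

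*Proof.* Condition on $y_1,\dots,y_{\ell-1}$, and view $W_\ell=W(z_\ell)$ as a function of $z_\ell$. By (4), the law $P$ of $z_\ell$ has density $e^{W(z)}/\mathbb Ee^{W(g)}$ with respect to the standard Gaussian. Since $0\le W(z)\le2\sqrt{\tau_\ell}\|z\|$, each moment of $P$ is bounded uniformly over the conditioning, and

$$\mathrm{KL}(P\,\|\,\mathcal N(0,I_D))=\mathbb EW_\ell-\ln\mathbb Ee^{W(g)}\le\mathbb EW_\ell .$$

We can thus couple $z_\ell$ with a standard Gaussian $g$ so that $\frac12\mathbb E\|z_\ell-g\|^2\le\mathbb EW_\ell$.

Every vector $a$ satisfies $\langle z_\ell,a\rangle-\frac12\|a\|^2\le\langle g,a\rangle+\frac12\|z_\ell-g\|^2$. Apply this with $a=\sqrt{\tau_\ell}(v-v_{\ell-1})$. The conditioning fixes $v_{\ell-1}$, so $\mathbb E\langle g,v_{\ell-1}\rangle=0$, and we obtain

$$\mathbb EA_\ell(\mu)\le\mathbb E\max_{v\in\mathcal C}\big(\sqrt{\tau_\ell}\langle g,v\rangle-\mu\,c(v)\big)\le\mathbb E\max_{\mathcal S'\in\mathcal D}\big(\sqrt{\tau_\ell}\langle g,F(\mathcal S')\rangle-\mu\|\mathcal S'-\mathcal S\|_1\big).$$

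The second inequality holds because, by the definition of $c$, each term of the first maximum is an average of terms of the second. Condition (2), with $\mu/\sqrt{\tau_\ell}$ in place of $\mu$, bounds the right-hand side by $\mu+\gamma\tau_\ell/(2\mu)$. Averaging over the conditioning finishes the proof. $\square$

The next lemma shows that every round moves the minimizer by a small amount, however high its precision is.

**Lemma 5.5.** *For every $1\le\ell\le L$, we have $\mathbb E\|v_\ell-v_{\ell-1}\|^2\le65\gamma/\eta$.*

*Proof.* Let $b:=\eta/4+8\gamma\tau_\ell/\eta$. We first bound $\mathbb E\,c(v_\ell)$. For $1\le i\le\ell$, set $\mu_i:=2^{i-\ell}\eta/8$. Since $\tau_i=4^{i-\ell}\tau_\ell$,

$$\sum_{i=1}^\ell\mu_i\le\frac\eta4,\qquad\sum_{i=1}^\ell\frac{\gamma\tau_i}{2\mu_i}=\frac{4\gamma\tau_\ell}{\eta}\sum_{i=1}^\ell2^{i-\ell}\le\frac{8\gamma\tau_\ell}{\eta}.$$

Inequality (5) holds for all $v$ simultaneously, so for each round $i$ it may be evaluated at the later point $v_\ell$. Together with (4) and Lemma 5.3, this gives

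$$0=G_\ell(v_\ell)=G_0(v_\ell)-\sum_{i=1}^\ell\big(X_i(v_\ell)-W_i\big)\ge\frac\eta4\,c(v_\ell)-\sum_{i=1}^\ell A_i(\mu_i).$$

By Lemma 5.4, it follows that $\frac\eta4\mathbb E\,c(v_\ell)\le b$.

Next, (3), (4) and (5) give

$$\frac{\tau_\ell}{8}\|v_\ell-v_{\ell-1}\|^2\le G_{\ell-1}(v_\ell)=X_\ell(v_\ell)-W_\ell\le A_\ell(\eta/8)+\frac\eta8\,c(v_\ell).$$

Each of the last two terms has expectation at most $b/2$. Since $\tau_\ell\ge2\eta/\gamma$ and $\eta\le1$,

$$\mathbb E\|v_\ell-v_{\ell-1}\|^2\le\frac{8b}{\tau_\ell}=\frac{2\eta}{\tau_\ell}+\frac{64\gamma}{\eta}\le\frac{65\gamma}{\eta}.\qquad\square$$

*Proof of Theorem 5.2.* We start with privacy. Fix the earlier outputs. The function $e^{-H_\ell}$ is integrable because $\mathcal C$ is bounded. Adding or removing a record changes $H_\ell$ pointwise by at most $\eta$, so the normalized density changes by a factor of at most $e^{2\eta}$. By composition, $(y_1,\dots,y_L)$ is $2\eta L=\varepsilon$-DP. The output is a public function of these vectors.

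For accuracy, we first show that $\mathbb E\|\hat v-v_L\|^2\le4\gamma/\eta$.

1. Suppose that $D\le m$, and condition on $y_1,\dots,y_{L-1}$. The function $H_L$ is the Moreau envelope of a closed convex function. Its gradient is therefore $\tau_L$-Lipschitz, and $\nabla H_L(y_L)=\tau_L(y_L-v_L)$. The density of $y_L$ has Gaussian tails, so integration by parts gives $\mathbb E\|\nabla H_L(y_L)\|^2=\mathbb E\operatorname{tr}\nabla^2H_L(y_L)\le\tau_LD$. As $4^L\ge D$, we get $\mathbb E\|y_L-v_L\|^2\le D/\tau_L\le2\gamma/\eta$.

2. Suppose that $D>m$. The output $\hat v$ minimizes the $\tau_L$-strongly convex function $Q:=U_L-\eta c$ on $\mathcal C$. Since $U_L(v_L)\le U_L(\hat v)$,
$$\frac{\tau_L}{2}\|v_L-\hat v\|^2\le Q(v_L)-Q(\hat v)\le\eta\,c(\hat v)\le2\eta m .$$
As $4^L\ge m$ and $\eta\le1/2$, we get $\|v_L-\hat v\|^2\le8\gamma\le4\gamma/\eta$.

Lemma 5.3, Lemma 5.5 and Minkowski's inequality now give

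$$\big(\mathbb E\|\hat v-F(\mathcal S)\|^2\big)^{1/2}\le\big(\sqrt{65}\,L+2\big)\sqrt{\gamma/\eta}.$$

The square of the right-hand side is at most $102L^2\gamma/\eta=204L^3\gamma/\varepsilon$. $\square$

### 5.2 Averages over Subsamples

Theorem 5.2 is data-dependent. For an average over subsamples, its condition holds at every dataset.

**Theorem 5.6.** *Let $\phi:\mathcal D\to B^D$ be arbitrary, and let $F(\mathcal S):=\mathbb E\phi(\mathcal S_p)$. Alg. 1 with $\gamma=2p\ln(3N/p)$ is $\varepsilon$-DP, and for every $\mathcal S\in\mathcal D$,*

$$\mathbb E\|\hat v-F(\mathcal S)\|^2\le408\,\lceil\log_4\min\{m,D\}\rceil^3\cdot\frac{p\ln(3N/p)}{\varepsilon}.$$

In the regime of Observation 4.1(a), this is optimal up to the cubed logarithm. The bound is uniform in $D$. It also holds for Hilbert-valued $\phi$, since $\phi(\mathcal D)$ spans a finite-dimensional space. The theorem follows from Theorem 5.2 and the next lemma.

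**Lemma 5.7.** *The function $F(\mathcal S)=\mathbb E\phi(\mathcal S_p)$ is $\gamma$-local at every $\mathcal S\in\mathcal D$, for $\gamma=2p\ln(3N/p)$.*

*Proof.* Fix $\mathcal S,\mathcal S'\in\mathcal D$, and let $r=\|\mathcal S'-\mathcal S\|_1$. Couple $Y=\mathcal S_p$ and $Y'=\mathcal S'_p$ by using the same coins for the shared records. The difference $V:=Y'-Y\in\mathbb Z^N$ satisfies $\mathbb E\|V\|_1=pr$. Hence $\|F(\mathcal S')-F(\mathcal S)\|\le2\Pr[V\ne0]\le2pr\le\gamma r$, which is (1).

For (2), let $\theta:=p/(3N)\le1/3$, and consider the probability distribution

$$\pi(a):=\Big(\frac{1-\theta}{1+\theta}\Big)^N\theta^{\|a\|_1},\qquad a\in\mathbb Z^N .$$

Since $\ln\frac{1+\theta}{1-\theta}\le3\theta$, we have

$$\mathbb E\ln(1/\pi(V))\le p+pr\ln(3N/p)\le\gamma(1+r).$$

Extend $\phi$ by zero outside $\mathcal D$, and define

$$\Lambda(z):=\ln\mathbb E_Y\sum_{a\in\mathbb Z^N}\pi(a)\,e^{\langle z,\phi(Y+a)\rangle}.$$

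This function depends on $\mathcal S$ but not on $\mathcal S'$. By Jensen's inequality, and because a single term is at most the whole sum,

$$\langle z,F(\mathcal S')\rangle+\mathbb E\ln\pi(V)\le\ln\mathbb E\big[\pi(V)\,e^{\langle z,\phi(Y+V)\rangle}\big]\le\Lambda(z).$$

Therefore, for all $z\in\mathbb R^D$ and $\mathcal S'\in\mathcal D$,

$$\langle z,F(\mathcal S')\rangle\le\Lambda(z)+\gamma\big(1+\|\mathcal S'-\mathcal S\|_1\big). \tag{6}$$

Take $z=sg$ with $s=\gamma/\mu$, and divide by $s$. This shows that the maximum in (2) is at most $\mu+\Lambda(sg)/s$. As $\|\phi\|\le1$, Jensen's inequality gives $\mathbb E\Lambda(sg)\le s^2/2$, and (2) follows. $\square$

**Remark.** Locality is also necessary for private release, in the following sense. Let $\mathcal A$ be $\varepsilon$-DP with outputs in $B^D$, and let $F(\mathcal S)=\mathbb E\mathcal A(\mathcal S)$. Jensen's inequality and group privacy give (6) with $\gamma=\varepsilon$ and $\Lambda(z)=\ln\mathbb Ee^{\langle z,\mathcal A(\mathcal S)\rangle}$. Neighboring output distributions are within $\varepsilon/2$ in total variation, which gives (1). Thus the mean of every such algorithm is $\varepsilon$-local at every dataset.

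### 5.3 A Sanitized Dataset for All Tests

A Euclidean guarantee allows a small fraction of the tests to be answered badly. To correct all of them, we apply LNP to a unit vector that emphasizes the tests with large errors. This vector is a non-linear function of the data, which Theorem 5.2 allows.

For $r\in\mathbb R^K$, define the potential $\Phi(r)$ and the unit vector $u(r)\in\mathbb R^{2K}$ by

$$\Phi(r):=\sum_{j=1}^K2\cosh r_j,\qquad u_{j,\pm}(r):=\frac{e^{\pm r_j/2}}{\sqrt{\Phi(r)}}.$$

For $\hat u\in\mathbb R^{2K}$, let $\sigma(\hat u)\in\{-1,1\}^K$ have $j$'th coordinate $1$ if and only if $\hat u_{j,+}\ge\hat u_{j,-}$. Given an estimate $w\in\mathbb R^K$, a step size $\xi>0$ and an integer $J\ge1$, let

$$\Psi_{w,\xi,J}(\mathcal S):=\mathbb E\,u\bigg(\frac1\xi\Big(\frac1J\sum_{i=1}^Jf(Y_i)-w\Big)\bigg),$$

where $Y_1,\dots,Y_J$ are independent copies of $\mathcal S_p$.

---

**Algorithm 2** Subsample Sanitizer

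**input** Private dataset $\mathcal S$, tests $f_1,\dots,f_K$, rate $p$, parameters $\alpha,\beta\in(0,1]$.

1. $\lambda\leftarrow\ln(88K/(\alpha\beta))$, $\ L\leftarrow\lceil\log_4\min\{m,2K\}\rceil$, $\ w\leftarrow0\in\mathbb R^K$.
2. **for** $h=1,\dots,\lceil\log_2(2/\alpha)\rceil$ **do**
   - $\xi\leftarrow2^{-h}/\lambda$, $\ J\leftarrow\lceil50\ln(2K)/\xi^2\rceil$, $\ \gamma_h\leftarrow2Jp\ln(3N/p)$, $\ \varepsilon_h\leftarrow400\cdot204\,L^3\gamma_h$.
   - **repeat** $\lceil3\lambda\rceil$ times: $\ \hat u\leftarrow\mathrm{LNP}(\mathcal S,\Psi_{w,\xi,J},\gamma_h,\varepsilon_h)$, then $w\leftarrow w+\xi\,\sigma(\hat u)$.
3. **return** a dataset $\mathcal S'\in\mathcal D$ that minimizes $\|\bar f(\mathcal S')-w\|_\infty$.

---

**Theorem 5.8** (Main theorem). *There is a universal constant $c_1\in(0,1]$ such that the following holds. Let $f_1,\dots,f_K$ be arbitrary tests, let $\varepsilon,\alpha,\beta\in(0,1]$, and let $\lambda$ and $L$ be as in Alg. 2. Suppose that*

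$$p\ln(3N/p)\le\frac{c_1\,\varepsilon\alpha^2}{L^3\lambda^4}. \tag{7}$$

*Then Alg. 2 is $\varepsilon$-DP, and for every $\mathcal S\in\mathcal D$ its output satisfies $\mathbf{Diff}_p(\mathcal S,\mathcal S')\le\alpha$ with probability at least $1-\beta$.*

Let $p^*(K,\alpha)$ be the largest $p\le1$ with $p\ln(3N/p)\le c_1\varepsilon\alpha^2/\lambda^7$. Since $L\le\lambda$, condition (7) holds for all $p\le p^*(K,\alpha)$. Moreover,

$$\frac{1}{p^*(K,\alpha)}=O\Big(\frac{\lambda^7}{\varepsilon\alpha^2}\ln\frac{N\lambda}{\varepsilon\alpha}\Big).$$

This rate does not depend on $m$. For constant $\beta$, it matches Observation 4.1(b) up to a factor of $O(\ln^6K)$ in the regime of that observation.

The proof uses the following properties of the potential.

**Lemma 5.9.** *For all $r,r'\in\mathbb R^K$ and $\hat u\in\mathbb R^{2K}$:*

*(a) $\|u(r)-u(r')\|\le\frac12\|r-r'\|_\infty$.*

*(b) $\Phi(r-\sigma(\hat u))\le\big(0.42+8\|\hat u-u(r)\|^2\big)\Phi(r)+21K$.*

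*Proof.* For (a), move $r$ with velocity $a\in\mathbb R^K$. Let $a_{j,\pm}:=\pm a_j$ and $\bar a:=\sum_iu_i^2a_i$, where $i$ ranges over the $2K$ signed indices. The derivative of $u_i$ is $\frac12u_i(a_i-\bar a)$. The squared speed of $u$ is thus a quarter of the variance of $a_i$ under the weights $u_i^2$, which is at most $\|a\|_\infty^2/4$. Integrating along the segment from $r$ to $r'$ proves (a).

For (b), let $\omega_j=2\cosh r_j$, and let $\omega_j'$ be its value after the update. There are three cases.

1. If $|r_j|<2$, then $\omega_j'\le2\cosh3\le21$.
2. If $|r_j|\ge2$ and $\sigma_j(\hat u)$ is the sign of $r_j$, then $\omega_j'\le\frac{\cosh1}{\cosh2}\,\omega_j\le0.42\,\omega_j$.
3. If $|r_j|\ge2$ and the sign is wrong, then $\omega_j'\le e\,\omega_j$. In this case, the squared error of $\hat u$ on the two coordinates $(j,\pm)$ is at least
$$\frac{(u_{j,+}(r)-u_{j,-}(r))^2}{2}=\frac{\omega_j-2}{2\Phi(r)}\ge\frac{0.36\,\omega_j}{\Phi(r)}.$$
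So $\omega_j'$ is at most $8\Phi(r)$ times this squared error.

Summing over $j$ proves (b). $\square$

*Proof of Theorem 5.8.* In phase $h$ we have $J=O(4^h\lambda^3)$. The privacy parameters of all the calls to LNP therefore sum to

$$\lceil3\lambda\rceil\sum_h\varepsilon_h=O\big(L^3\lambda^4\,p\ln(3N/p)/\alpha^2\big).$$

By (7), this is at most $\varepsilon$ when $c_1$ is small enough. In particular, each $\varepsilon_h\le1$, as LNP requires. The function passed to each call is determined by earlier outputs. Privacy follows from Theorem 5.2, composition and post-processing.

For accuracy, we first check that $\Psi=\Psi_{w,\xi,J}$ is $\gamma_h$-local. Let $Z$ consist of the records kept by at least one of $Y_1,\dots,Y_J$. Then $Z$ is distributed as $\mathcal S_q$, where $q=1-(1-p)^J\in[p,Jp]$. Given $Z$, each of its records independently has $J$ coins conditioned on at least one success. Thus the conditional law of $(Y_1,\dots,Y_J)$ depends only on $Z$, and not on $\mathcal S$. Taking conditional expectations, we get $\Psi(\mathcal S)=\mathbb E\phi(\mathcal S_q)$ for some $\phi:\mathcal D\to B^{2K}$. Lemma 5.7 applies, and $2q\ln(3N/q)\le\gamma_h$.

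Now consider one iteration, condition on everything before it, and let $r:=(\bar f(\mathcal S)-w)/\xi$. The update replaces $r$ by $r-\sigma(\hat u)$. By Lemma 5.9(a) and the maximal inequality for averages of independent variables in $[0,1]$,

$$\|\Psi(\mathcal S)-u(r)\|\le\frac1{2\xi}\,\mathbb E\Big\|\frac1J\sum_{i=1}^Jf(Y_i)-\bar f(\mathcal S)\Big\|_\infty\le\frac1{2\xi}\sqrt{\frac{\ln(2K)}{2J}}\le\frac1{20}.$$

Theorem 5.2 and the choice of $\varepsilon_h$ give $\mathbb E\|\hat u-\Psi(\mathcal S)\|^2\le1/400$. Hence $\mathbb E\|\hat u-u(r)\|^2\le1/100$, and Lemma 5.9(b) yields

$$\mathbb E\,\Phi(r-\sigma(\hat u))\le\tfrac12\Phi(r)+21K. \tag{8}$$

Suppose that phase $h$ starts with $\|\bar f(\mathcal S)-w\|_\infty\le2^{-(h-1)}$, which is true for $h=1$. Then the phase starts with $\|r\|_\infty\le2\lambda$, and so with $\Phi(r)\le2Ke^{2\lambda}$. Iterating (8), at the end of the phase we have

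$$\mathbb E\,\Phi(r)\le2^{-3\lambda}\cdot2Ke^{2\lambda}+42K\le44K .$$

By Markov's inequality, $\Phi(r)\le e^\lambda$ except with probability $44Ke^{-\lambda}=\alpha\beta/2$. In that case $\|r\|_\infty\le\lambda$, which means that $\|\bar f(\mathcal S)-w\|_\infty\le2^{-h}$.

There are at most $2/\alpha$ phases. With probability at least $1-\beta$, all of them succeed, and the final $w$ is within $\alpha/2$ of $\bar f(\mathcal S)$. Since $\mathcal S$ is a candidate in the last line of Alg. 2, $\bar f(\mathcal S')$ is also within $\alpha/2$ of $w$. The triangle inequality completes the proof. $\square$

## 6 Applications

### 6.1 Source-Target Clustering

Let $\Delta$ be a metric on $\mathcal X$ with diameter at most $1$, and set $\Delta(x,\emptyset)=1$. For a public target $\mathcal T$ of $n$ points and a set $T_k$ of $k\ge1$ centers from $\mathcal T$, let

$$\mathbf{Cost}(\mathcal T,\mathcal S,T_k):=\frac1n\sum_{x\in\mathcal T}\Delta(x,\mathcal S\cup T_k).$$

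Following Schnapp & Sabato (2025), let $\Delta^t(x,\mathcal S)$ be the average distance from $x$ to its $t$ nearest source points, and let $\Delta^t(\mathcal S)$ be its mean over $x\in\mathcal T$.

**Corollary 6.1.** *Let $\alpha<1$, $p=p^*(n^2,\alpha)$ and $t=\lceil\ln(1/\alpha)/p\rceil$. There is an $\varepsilon$-DP algorithm that outputs a set $T_k$ for every $k\le n$, with the following guarantee. If $t\le|\mathcal S|\le m$, then with probability at least $1-\beta$, for all $k$,*

$$\mathbf{Cost}(\mathcal T,\mathcal S,T_k)\le\min_{\tilde T_k}\mathbf{Cost}(\mathcal T,\mathcal S,\tilde T_k)+\Delta^t(\mathcal S)-\Delta^1(\mathcal S)+3\alpha .$$

*Proof.* Run Alg. 2 with the tests $Y\mapsto\min\{\Delta(x,Y),\Delta(x,x')\}$ for $x,x'\in\mathcal T$. Let $T_k$ minimize $\mathbb E\,\mathbf{Cost}(\mathcal T,\mathcal S'_p,T_k)$. The cost of any fixed center set is an average of these tests. When $\mathbf{Diff}_p(\mathcal S,\mathcal S')\le\alpha$, every $\tilde T_k$ therefore satisfies

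$$\begin{aligned}\mathbf{Cost}(\mathcal T,\mathcal S,T_k)&\le\mathbb E\,\mathbf{Cost}(\mathcal T,\mathcal S_p,T_k)\le\mathbb E\,\mathbf{Cost}(\mathcal T,\mathcal S_p,\tilde T_k)+2\alpha\\&\le\mathbf{Cost}(\mathcal T,\mathcal S,\tilde T_k)+\frac1n\sum_{x\in\mathcal T}\big(\mathbb E\Delta(x,\mathcal S_p)-\Delta(x,\mathcal S)\big)+2\alpha .\end{aligned}$$

The subsample misses all $t$ nearest neighbors of $x$ with probability at most $e^{-pt}\le\alpha$. Otherwise, the rank of the nearest surviving neighbor has a non-increasing probability mass function on $\{1,\dots,t\}$. Its expected distance is then at most the uniform average $\Delta^t(x,\mathcal S)$. Hence $\mathbb E\Delta(x,\mathcal S_p)\le\Delta^t(x,\mathcal S)+\alpha$. $\square$

For constant $\varepsilon,\alpha,\beta$, this gives $t=\log N\cdot\operatorname{polylog}n$. Nearest-neighbor distances can be read from counts in balls, so under approximate DP a polylogarithmic $t$ can also be derived from Ghazi et al. (2025). The next two applications need no such description by counts.

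### 6.2 Monotone Statistics

Let $\theta_1,\dots,\theta_K:\mathcal D\to\Theta$ take values in a finite ordered set, and suppose that adding a record never increases them. One example is the time at which a threshold cascade from private promoters reaches a given individual. Another is the length of the shortest route between two target points through private relays.

**Corollary 6.2.** *Let $p=p^*(K|\Theta|,1/8)$. There is an $\varepsilon$-DP algorithm whose outputs satisfy, for every $\mathcal S\in\mathcal D$ and with probability at least $1-\beta$,*

$$\theta_j(\mathcal S)\le\hat\theta_j\le\min\{a\in\Theta:\Pr[\theta_j(\mathcal S_p)\le a]\ge2/3\}\qquad\text{for all }j.$$

*Proof.* Run Alg. 2 with the tests $\mathbb 1[\theta_j(Y)\le a]$, and let $\hat\theta_j\in\Theta$ be a median of $\theta_j(\mathcal S'_p)$. When $\mathbf{Diff}_p(\mathcal S,\mathcal S')\le1/8$, each of the events $\theta_j(\mathcal S_p)\le\hat\theta_j$ and $\theta_j(\mathcal S_p)\ge\hat\theta_j$ has probability at least $3/8$ over the subsample. The first gives the lower bound, because $\theta_j(\mathcal S)\le\theta_j(\mathcal S_p)$ always holds. The second gives the upper bound, because $3/8>1/3$. $\square$

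### 6.3 Domain Adaptation and General Estimators

Suppose that the source records are labeled, and fix any learning algorithm. For each of the $n$ public target points $x$, let $f_x(Y)$ be the probability that the model trained on $Y$ labels $x$ positively. With $p=p^*(n,\alpha)$, Theorem 5.8 releases all the values $\mathbb Ef_x(\mathcal S_p)$ to within $\alpha$. If each target point is labeled at random according to its released value, the expected target error is within $\alpha$ of that of the non-private learner trained on $\mathcal S_p$. This holds for every true labeling of the target.

For i.i.d. data, we obtain the bound stated in Section 2.

**Corollary 6.3.** *Let $\psi_1,\dots,\psi_K:\mathcal X^t\to[0,1]$ be arbitrary, and let $m\ge t/p^*(K,\alpha)$. There is an $\varepsilon$-DP algorithm that, given $m$ i.i.d. records from any distribution $P$ on $\mathcal X$, estimates all the values $\mathbb E_{P^t}\psi_j$ to within $3\alpha$ with probability at least $1-2\beta$.*

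*Proof.* Let $p=p^*(K,\alpha)$. Let $f_j(Y)$ be the average of $\psi_j$ over ordered $t$-tuples of records drawn from $Y$ without replacement, or $0$ if $|Y|<t$. By symmetry, $\bar f_j(\mathcal S)=\kappa f_j(\mathcal S)$, where $\kappa=\Pr[\mathrm{Bin}(m,p)\ge t]$. We have $\kappa\ge1/2$, since $pm\ge t$ and a binomial median is at least $\lfloor pm\rfloor$.

Run Alg. 2 and output $\bar f(\mathcal S')/\kappa$. With probability at least $1-\beta$, this is within $2\alpha$ of $f(\mathcal S)$ in every coordinate. The inequality of Hoeffding (1963) for U-statistics gives

$$\Pr\big[|f_j(\mathcal S)-\mathbb E_{P^t}\psi_j|>\alpha\big]\le2e^{-2\lfloor m/t\rfloor\alpha^2}\le2e^{-\lambda},$$

where we used $m/t\ge1/p\ge\lambda/\alpha^2$. A union bound over $j$ finishes the proof. $\square$

## 7 Conclusions

We showed that a pure DP release can replace a random subsample in any prescribed family of bounded analyses. The sampling rate is, up to polylogarithmic factors, the best possible even for linear queries. The analysis shows that the Gaussian width near the input suffices to control the error, although the location of the input is private.

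Three questions remain open. Our algorithms optimize over all datasets, and it would be useful to identify families of tests for which they can be made efficient. The tests are fixed in advance, and we do not know whether the same rate is possible for adaptively chosen tests. Finally, there is a polylogarithmic gap between Theorem 5.8 and Observation 4.1.

## A Deferred proofs

*Proof of Observation 4.1.* Let $s:=\lceil20\varepsilon/(p\ln N)\rceil$. For a large enough $C_0$, the assumptions give $p\le\varepsilon$ and

$$20\ln K\le s\le\frac{21\varepsilon}{p\ln N}\le\frac1p\le\frac{\sqrt N}{4}.$$

A uniformly random $s$-subset of $\mathcal X$ shares at least $s/2$ elements with a fixed one with probability at most $2^s(s/N)^{s/2}\le N^{-s/4}\le e^{-5\varepsilon/p}$. We can therefore greedily select $M=\lceil e^{5\varepsilon/p}\rceil$ subsets of size $s$ whose pairwise symmetric differences have size at least $s$. Turn each into a dataset by repeating every element $\lceil1/(ps)\rceil$ times. These datasets have a common size $m_0\in[1/p,2/p]$, so they lie in $\mathcal D$ and are within distance $4/p$ of each other.

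Suppose that the correct answers on these datasets are pairwise $\rho$-separated in some norm. Assume that an $\varepsilon$-DP algorithm has error below $\rho/2$ with probability above $1/2$ on each of them. By group privacy, on any one of the datasets, each of these $M$ disjoint success events has probability at least $e^{-4\varepsilon/p}/2$. Their total probability is then at least $e^{\varepsilon/p}/2>1$, a contradiction. It remains to find the separation $\rho$ in each part. Let $\kappa:=1-(1-p)^{m_0}\ge1-1/e$.

For (a), let $\phi(Y)$ be the empirical distribution of $Y$, with $\phi(\emptyset)=0$. By symmetry, $\mathbb E\phi(\mathcal S_p)=\kappa\phi(\mathcal S)$ on our datasets. These vectors are $\kappa/\sqrt s$-separated, which proves (a).

For (b), choose $K$ independent uniformly random subsets of $\mathcal X$. Let $f_j(Y)$ be the fraction of $Y$ in the $j$'th subset, with $f_j(\emptyset)=0$. For two of our datasets, the difference in $\bar f_j$ is $\kappa/(2s)$ times a sum of at least $s$ independent random signs. Split the signs into $b=\lfloor(\ln K)/5\rfloor$ blocks, each of size at least $s/(2b)$.

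By the Paley–Zygmund inequality and symmetry, a sum of $a$ random signs is at least $\sqrt a/2$ with probability at least $3/32>e^{-5/2}$. This happens in all the blocks with probability at least $K^{-1/2}$, and then the test separates the pair by at least $\kappa\sqrt{b/(32s)}$. The probability that some pair is not separated in this way by any test is at most $M^2e^{-\sqrt K}$. This is less than $1$, since $M<e^{6/p}$ and $K\ge C_0/p^2$. Hence some choice of tests achieves $\rho=\kappa\sqrt{b/(32s)}=\Omega(\sqrt{p\ln N\ln K/\varepsilon})$, which proves (b). $\square$
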